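# A dichotomy for the TSP with the triangle inequality on specified triples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$ vertices of a symmetric Traveling Salesman instance are divided into $k$ parts, which may be empty. A *pattern* lists the triples of parts that are exempt from the triangle inequality, and every other triple of vertices satisfies all three of its triangle inequalities. We classify all patterns. If the pattern contains one of two configurations, a claw or a net, then approximation within a factor of $2^n$ is NP-hard. Otherwise, a deterministic polynomial-time algorithm achieves a factor of $O(\min\{k^2,\log n\})$, which is constant for each fixed pattern. The same algorithm approximates the shortest Hamiltonian cycle of a Hamiltonian unit interval graph with metric edge costs within an absolute constant.

**Keywords:** TSP, partial triangle inequality, approximation algorithms, dichotomy, claw-free graphs

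## 1. Introduction

An instance of the Traveling Salesman Problem (TSP) is a complete graph $G=(V,E)$ on $n$ vertices with symmetric nonnegative edge costs $c$. The task is to find a cheapest Hamiltonian tour. For general costs, no constant factor approximation exists unless P = NP [12]. When every triple of vertices obeys the triangle inequality, a factor of $3/2$ is achievable [4].

Mohan, Ramani and Mishra [9] proposed to study costs that obey the triangle inequality only on certain triples, specified through a partition of the vertices. They treated one such model with two parts, the `Biased-TSP`. Their proposal raises a general question: *on which triples is the triangle inequality needed for a constant factor approximation?* We answer it for every number of parts and every set of triples that can be specified by the parts alone.

### 1.1. Problem definition

A *pattern* on $k$ parts is a family $\mathcal B$ of three-element multisets of indices from $\{1,\dots,k\}$. We write $xyz$ for the multiset $\{x,y,z\}$.

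An instance of TSP($\mathcal B$) consists of $(G,c)$ and a partition of $V$ into parts $V_1,\dots,V_k$, some of which may be empty. Any three vertices whose indices do not form a member of $\mathcal B$ must satisfy all three triangle inequalities. Nothing else is assumed about $c$.

**Definition 1.** The pattern $\mathcal B$ contains a *claw* if there are indices $v,x,y,z$ with
$$vxy,\ vxz,\ vyz\in\mathcal B.$$
It contains a *net* if there are indices $x,y,z,x',y',z'$ with
$$xx'y,\ xx'z,\ yy'x,\ yy'z,\ zz'x,\ zz'y\in\mathcal B.$$
The indices need not be distinct.

These triples are the induced three-vertex paths of the graphs with the same names: the star $K_{1,3}$, and the triangle with a pendant edge at each corner.

The simplest nonempty pattern with neither configuration is $\mathcal B=\{123\}$. Here there are three parts, and the union of any two is metric. Further examples are the Steiner triple systems and the pattern of all consecutive triples $\{i,i+1,i+2\}$.

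The last pattern arises in a variant of the circuit board drilling example of [9]. Suppose that the holes have $k$ sizes and that the drill can be adjusted by at most one size between successive holes. Adding a large constant to the cost of every forbidden move gives an instance with this pattern.

### 1.2. Related work

In the `Biased-TSP`, the costs are obtained from a metric by inflating the edges between different parts. For two parts, a factor of $7/2$ was obtained in [9]. Zhao et al. [14] improved it to $2\alpha+\varepsilon$, where $\alpha$ is the factor for the metric TSP. For fixed $k$, a factor of $\alpha k+1$ is given in [15].

These results use more than inequalities on triples. They use that an edge inside a part costs no more than *any* path between its ends [9, Lemma 1]. Thus the `Biased-TSP` is not itself of the form TSP($\mathcal B$), and we do not improve its factor.

Another line of work relaxes every triangle inequality by a factor $\tau$ [1,3,10]. A third assumes that deleting $q$ vertices leaves a metric, and obtains constant factors in time $f(q)n^{O(1)}$ [16]; see also [2,17].

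None of these results gives a constant factor even for $\mathcal B=\{123\}$. For example, give the vertices of a Hamiltonian path the indices $1,2,3,1,2,3,\dots$. Let its edges cost $1$ and all other edges cost $M\gg n$. In this instance $\tau$ is unbounded, $q$ is linear in $n$, and the path inequality of [9] fails.

The closest structural result is the theorem of Duffus, Gould and Jacobson [5] that every 2-connected graph with no induced claw or net is Hamiltonian. Our positive result is a weighted counterpart of it, under a stronger exclusion condition. We also use the classical idea of patching the cycles of a cycle cover [8]. Our exchanges in Lemma 4 are modelled on the argument of Oberly and Sumner [11] for locally connected claw-free graphs.

### 1.3. Our results

We prove the following dichotomy (Theorem 3).

- If $\mathcal B$ contains a claw or a net, then TSP($\mathcal B$) is NP-hard to approximate within $2^n$.
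- Otherwise, TSP($\mathcal B$) can be approximated within $O(\min\{k^2,\log n\})$, in polynomial time independent of $k$.

Hence, unless P = NP, no fixed pattern has intermediate approximability. Which case holds can be decided by looking at six parts at a time.

The algorithm does not read the partition. It achieves $O(\log n)$ on every instance whose violated triangles contain no claw and no net (Theorem 2). For the drilling problem above, its factor is an absolute constant, even with real-valued sizes (Corollary 1).

The difficulty is that a cheap spanning tree and a cheap 2-factor need not yield a cheap tour. We give each vertex $v$ a penalty $r(v)$, which pays for rerouting a 2-factor at $v$. The penalty is due only where the 2-factor is incompatible with the tree. The main step is to show that an optimal tour pays little penalty, apart from at most two vertices.

Section 3 proves the hardness result and Section 4 gives the algorithm. We do not optimize constants.

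## 2. Notations and preliminaries

We assume $n\ge6$ and put $c(x,x)=0$. We fix an optimal tour $\sigma^*$ and denote its cost by OPT. A *2-factor* is a set of disjoint cycles, each with at least three vertices, that cover $V$. The cost of a walk counts edges with multiplicity. All constants hidden by $O(\cdot)$ are absolute.

A triple of vertices $xyz$ is *bad* if one of its edges costs more than the other two together. Otherwise it is *good*. In particular, a triple with a repeated vertex is good.

For distinct $x,y,z$, we call $x$ a *middle* of $xyz$ if, for every vertex $t$, at least one of $txy$ and $txz$ is good. We use three properties of an instance.

- **(C)** For all $v,x,y,z$, at least one of $vxy$, $vxz$, $vyz$ is good.
- **(N)** Every triple of distinct vertices has a middle.
- **(P)** Every bad triple meets three different parts.

**Observation 1.** *If $\mathcal B$ has no claw and no net, then every instance of TSP($\mathcal B$) satisfies (C), (N) and (P).*

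Indeed, a violation of (C) gives a claw, and a violation of (N) gives a net. A member $aab$ of $\mathcal B$ gives a claw with $v=b$ and $x=y=z=a$.

In the rest of this section and in Section 4 we assume (C) and (N). We assume (P) only where it is stated.

**Definition 2.** A *fan* at $v$ is a sequence $z_1,\dots,z_s$ of two or three distinct vertices other than $v$, such that $v$ is a middle of $vz_1z_s$. Its cost is the largest of the numbers $c(v,z_i)$ and $c(z_i,z_{i+1})$. The *penalty* $r(v)$ is the least cost of a fan at $v$, or $\infty$ if there is none.

Penalties can be computed in polynomial time. We write $r(A)=\sum_{v\in A}r(v)$.

**Lemma 1.**
*(a) Each vertex of a bad triple is a middle of it.*

*(b) Let $y\ne v$ and $c(v,x),c(v,y),c(v,z)\le\lambda$. If $vxy$ and $vyz$ are good and $vxz$ is bad, then $r(v)\le2\lambda$.*

**Proof.** Part (a) restates (C). In part (b), the sequence $x,y,z$ is a fan at $v$. □

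A walk $X=(x_0,\dots,x_p)$ is *rigid* if every three consecutive vertices form a bad triple. Rigid cycles are defined in the same way, cyclically. Repeatedly skipping the centre of a good consecutive triple turns any path into a rigid path with the same ends and no larger cost.

A *short chord* of $X$ is a pair $x_ix_j$ with $j-i\in\{2,3\}$. Let $\kappa(X)$ be the least cost of a short chord, or $\infty$ if there is none.

**Lemma 2.** *Let $X$ be a rigid walk with $c(X)\le\rho$.*

*(a) Every short chord costs at most $\kappa(X)+2\rho$, and $r(x)\le\kappa(X)+2\rho$ for every vertex $x$ of $X$.*

*(b) If some vertex $y$ has $c(y,x)\le\rho$ for five consecutive vertices $x$ of $X$, then $\kappa(X)\le3\rho$.*

**Proof.** (a) By (C) at $x_{i+1}$ and at $x_{i+2}$, the triples $x_ix_{i+1}x_{i+3}$ and $x_ix_{i+2}x_{i+3}$ are good. Hence successive terms of
$$c(x_0,x_2),\ c(x_0,x_3),\ c(x_1,x_3),\ c(x_1,x_4),\ \dots$$
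differ by at most the cost of an edge of $X$, and each edge is used at most twice. This proves the first claim. The second follows from Lemma 1(a).

(b) Name the five vertices $x_1,\dots,x_5$, and suppose that $\kappa(X)>3\rho$. Then $yx_1x_3$ and $yx_3x_5$ are bad. By (C), $yx_1x_5$ is good, so $c(x_1,x_5)\le2\rho$.

Take indices modulo 5. Each pair $x_ix_{i+2}$ is a short chord, so all triples $x_ix_{i+1}x_{i+2}$ and $yx_ix_{i+2}$ are bad. Now $yx_1x_2$ has no middle: $t=x_4$ excludes $y$, $t=x_3$ excludes $x_1$, and $t=x_5$ excludes $x_2$. This contradicts (N). □

**Lemma 3.** *A spanning tree $T_0$ of maximum degree at most 4 and cost at most $2\,\mathrm{OPT}$ can be found in polynomial time.*

**Proof.** Root a minimum spanning tree. We cover the children of each vertex $v$ by disjoint paths in which consecutive vertices form a good triple with $v$. Start with single vertices. While three paths remain, (C) applied to one end of each allows two of them to be joined.

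Replace the edges from $v$ to its children by the at most two final paths, each attached to $v$ at one end. This at most doubles the cost. Every vertex now has at most two edges as a child and two as a parent. □

## 3. Hard instances for patterns with a claw or a net

**Theorem 1.** *If $\mathcal B$ contains a claw or a net, then it is NP-hard to approximate TSP($\mathcal B$) within a factor of $2^n$.*

**Proof.** We reduce from the Hamiltonian cycle problem in cubic graphs, which is NP-complete [7].

For ordered pairs of indices, write $(a,b)\to(b,d)$ if $abd\in\mathcal B$. Each such arrow lies on the closed walk $(a,b)\to(b,d)\to(d,a)\to(a,b)$. So reachability is an equivalence relation, which we denote by $\sim$.

For a claw, let $o_1,o_2,o_3$ be $(v,x),(v,y),(v,z)$. For a net, let them be $(x,x'),(y,y'),(z,z')$. Let $\bar o_i$ be the reverse of $o_i$. Then $\bar o_i\sim o_j$ for $i\ne j$. For instance, $(x,v)\to(v,y)$ in a claw, and $(x',x)\to(x,y)\to(y,y')$ in a net. Also $o_1\sim\bar o_2\sim o_3\sim\bar o_1$, and similarly for the other two. Thus $o_i\sim\bar o_j$ for all $i,j$.

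Consequently, for all $i,j$ there is a sequence of indices that begins with $o_i$, ends with $\bar o_j$, and has every three consecutive terms in $\mathcal B$. By inserting closed walks, we make it at least four terms long.

Let $G_0$ be a cubic graph. We build a graph $H$ as follows.

1. Replace each vertex of $G_0$ by a *hub*. For a claw, the hub is one vertex of index $v$. For a net, it is a triangle with indices $x,y,z$.
2. Number the edges at each vertex of $G_0$ by $1,2,3$. Replace an edge numbered $i$ and $j$ at its two ends by a path between the corresponding hub vertices, indexed by the sequence from $o_i$ to $\bar o_j$.
3. On each such path, choose an edge that has no end in a hub. Call it a *connector*, and call its ends *ports*.
4. Replace each vertex that is not a port by two adjacent copies with the same index. Copies of adjacent vertices are adjacent.

After step 2, the indices of every induced three-vertex path form a member of $\mathcal B$. This remains true in $H$, since such a path cannot contain two copies of one vertex.

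Deleting the connectors splits $H$ into one piece for each vertex of $G_0$. A Hamiltonian cycle of $H$ uses exactly two of the three connectors at each piece, and so gives a Hamiltonian cycle of $G_0$.

Conversely, each piece has a Hamiltonian path between any two of its ports. Before step 4, walk from the first port to the hub, out to the third port and back, and then to the second port. This visits each port once and every other vertex once or twice, so it lifts to the required path. Hence $H$ is Hamiltonian if and only if $G_0$ is.

Let $n=|V(H)|$. As in [12], give the edges of $H$ cost 1 and all other pairs cost $n2^n+1$. The bad triples are exactly the induced three-vertex paths, so this is an instance of TSP($\mathcal B$). Its optimum is $n$ if $G_0$ is Hamiltonian, and exceeds $n2^n$ otherwise. □

## 4. Approximation algorithm for the remaining patterns

Let $T$ be a spanning tree and $F$ a 2-factor. A vertex $v$ is *blocked* if it has a $T$-neighbour $a$ such that $vab$ is bad for both $F$-neighbours $b$ of $v$. Let $B(T,F)$ be the set of blocked vertices, and put
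$$\Phi(T,F)=c(T)+c(F)+r(B(T,F)).$$

Section 4.1 turns $F$ into a tour of cost $O(\Phi(T,F))$ when $T$ has bounded degree. Section 4.2 finds a good $F$ for a given $T$. Sections 4.3 and 4.4 bound the penalties of $\sigma^*$.

### 4.1. Patching a 2-factor

Let $x\ne y$ and $c(x,y)\le\lambda$. An $F$-edge $xx'$ at $x$ *reaches $y$ within $\lambda$* if
$$c(x',y)\le c(x',x)+\lambda.$$
This holds whenever $xx'y$ is good. We call $x$ *skippable* if it forms a good triple with its two $F$-neighbours. By (C), if no edge at $x$ reaches $y$, then $x$ is skippable.

Each of the following moves increases $c(F)$ by at most $2\lambda$. In them, "reaches" means "reaches within $\lambda$".

- **(M1)** Suppose $x,y$ are on different cycles, $xx'$ reaches $y$, and $yy'$ reaches $x$. Replace these two edges by $x'y$ and $y'x$.
- **(M2)** Suppose $x,y$ are on different cycles, $xx'$ reaches $y$, and $yy'$ is an $F$-edge with $x'yy'$ good. Replace these two edges by $xy$ and $x'y'$.
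- **(M3)** Suppose $x,y$ are on the same cycle, $x$ is skippable, and an edge at one of them reaches the other. Then the cycle can be made to contain $xy$, if it does not already. If an edge at $y$ reaches $x$, skip $x$ and insert it into that edge. Otherwise $y$ is skippable, and we skip $y$ and insert it into the edge at $x$ that reaches it.

To *merge* cycles is to replace them by one cycle on the union of their vertex sets. Moves (M1) and (M2) are merges.

**Lemma 4.** *Let $v,z,w$ be distinct vertices with pairwise costs at most $\lambda$, and let the $F$-edge $vb$ at $v$ reach $z$ within $\lambda$. At additional cost $O(\lambda)$, we can do one of the following:*

- *merge two or three of the cycles through $v,z,w$;*
- *reorder the cycle through $v$ so that an edge at $v$ reaches $w$ within $2\lambda$.*

**Proof.** Assume that no edge at $v$ reaches $w$ within $2\lambda$. Then $v$ is skippable. Also $bzw$ is bad, since otherwise $c(b,w)\le c(b,z)+\lambda\le c(b,v)+2\lambda$.

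The second outcome holds as soon as $vz$ or $vw$ becomes an edge. So if $z$ is on the cycle of $v$, we apply (M3).

Let $z$ be on another cycle. If an edge at $z$ reaches $v$ within $2\lambda$, apply (M1). Assume that none does, so that $z$ is skippable. Let $zy$ be an $F$-edge. If $bzy$ is good, apply (M2).

Otherwise, (C) at $z$ shows that $zwy$ is good, so $zy$ reaches $w$ within $\lambda$. It follows that $ywv$ is bad, since otherwise $zy$ would reach $v$ within $2\lambda$.

If $w$ is on the cycle of $z$, use (M3) to make $zw$ an edge. This edge at $z$ reaches $v$, and (M1) applies.

Otherwise, let $wt$ be an $F$-edge. If $ywt$ is good, apply (M2) to $zy$ and $wt$. If not, (C) at $w$ shows that $wtv$ is good, so $wt$ reaches $v$. When $w$ is on the cycle of $v$, apply (M3) to $v,w$. When it is on a third cycle, replace $vb,zy,wt$ by $bz,yw,tv$. This merges the three cycles at additional cost at most $3\lambda$. □

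**Lemma 5.** *If $c(u,v),r(u),r(v)\le\lambda$, then in any 2-factor we can bring $u$ and $v$ onto one cycle at additional cost $O(\lambda)$, using only merges and reorderings.*

**Proof.** Fix cheapest fans at $u$ and $v$, and suppose that $u,v$ are on different cycles. Take an $F$-edge $vb$. Each of $b$ and $u$ forms a good triple with $v$ and an end of the fan at $v$. Hence there is a sequence of at most four distinct vertices, taken from this fan and $u$, with these properties:

- $vb$ reaches the first vertex within $\lambda$, and the last vertex is $u$;
- each vertex has cost at most $\lambda$ to $v$, and at most $2\lambda$ to the next one.

Apply Lemma 4 along the sequence. Unless a merge occurs, we obtain an edge at $v$ that reaches $u$ within $O(\lambda)$. Do the same at $u$. Unless a merge occurs, this leaves the cycle of $v$ unchanged, and we finish with (M1).

Whenever a merge occurs, we start again. Each merge unites cycles that meet a fixed set of at most eight vertices, so there are at most seven merges. □

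We call the operation of Lemma 5 *linking* $u$ and $v$. Its cost does not depend on the current 2-factor.

**Lemma 6.** *Given a spanning tree $T$ of maximum degree at most 6 and a 2-factor $F$ with $\Phi(T,F)<\infty$, a tour of cost $O(\Phi(T,F))$ can be found in polynomial time.*

**Proof.** For $e=uv\in T$, let $m(e)$ be the sum of $c(e)$, the costs of the $F$-edges at $u$ and $v$, and the penalties of the blocked ends of $e$. The degree bound gives $\sum_e m(e)=O(\Phi(T,F))$.

For each $e=uv$ that joins different cycles of $F$, we record one of two kinds of request for uniting these two cycles.

- A *link request* is a pair of vertices, one on each cycle, whose cost and penalties are $O(m(e))$.
- An *edge request* $(f,y)$ consists of an $F$-edge $f$ at one end of $e$ and a vertex $y$ on the other cycle. The three vertices form a good triple with costs $O(m(e))$, and $y$ is a middle of it. In particular, $r(y)=O(m(e))$.

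To find the request, first consider $v$. If $v$ is blocked, put $v^*=v$. Otherwise, take an $F$-edge $vb$ with $uvb$ good. If $u$ is a middle of $uvb$, record $(vb,u)$ and stop. If not, let $v^*\in\{v,b\}$ be a middle. Now $c(u,v^*)$ and $r(v^*)$ are $O(m(e))$.

If $u$ is blocked, record the link $u,v^*$. Otherwise, take an $F$-edge $ua$ with $uav$ good. If $uav^*$ is bad, then $v^*=b$, and Lemma 1(b) applied to $a,v,b$ gives $r(u)=O(m(e))$. We again record the link $u,v^*$. If $uav^*$ is good, take a middle of it. We record $(ua,v^*)$ if this middle is $v^*$, and the link between the middle and $v^*$ if it is not.

We process the edge requests first, ignoring any whose two cycles are already united. Consider the request $(f,y)$ of $e$, with $f=xx'$.

Suppose that $f$ is still present. Since $y$ is a middle, any current edge at $y$ reaches $x$ or $x'$ within $O(m(e))$. We execute (M1), at cost $O(m(e))$. This removes only $f$ and one edge at $y$.

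Suppose instead that $f$ was removed by the earlier request $(f',y')$ of a tree edge $e'$. We replace $(f,y)$ by a link request, as follows.

- If $y'\in f$, use the link $y,y'$.
- Otherwise $f=f'$, and $y'$ is already on the cycle of $x$. If $xyy'$ is good, use the link $y,y'$.
- If $f=f'$ and $xyy'$ is bad, Lemma 1(b) applied to $y,x',y'$ gives $r(x)=O(m(e)+m(e'))$. Use the link $x,y$.

In each case linking costs $O(m(e)+m(e'))$. An executed request removes two edges, so by the degree bound each $e'$ is charged $O(1)$ times.

Finally, we execute all links by Lemma 5. Both ends of every edge of $T$ are then on one cycle, so the result is a tour. □

### 4.2. Choosing the 2-factor

**Lemma 7.** *There is a polynomial-time algorithm which, given a spanning tree $T$ with $\Phi(T,\sigma^*)<\infty$, finds a 2-factor $F$ with $\Phi(T,F)=O(\Phi(T,\sigma^*))$.*

**Proof.** Give each vertex $v$ two *slots*, one for each of its edges in a 2-factor. If two $T$-neighbours form a bad triple with $v$, make them the *anchors* of the two slots. Otherwise, make any $T$-neighbour the anchor of one slot and leave the other without an anchor. Placing an edge $vb$ in a slot with anchor $a$ incurs a surcharge $r(v)$ if $vab$ is bad.

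We compute a 2-factor $F$ and a placement that minimize cost plus surcharges. This is a minimum cost perfect matching problem [6], by the standard gadget [13]. For each edge $e=uv$, create nodes $e_u,e_v$ joined at cost zero. Join $e_v$ to each slot of $v$ at cost $c(e)/2$ plus the surcharge, and do likewise for $e_u$. Edges of infinite cost are omitted.

In $\sigma^*$, a vertex $v$ that is not blocked needs no surcharge. This is clear if it has one anchor. If it has two, each anchor forms a good triple with some tour edge at $v$, and by (C) each tour edge at $v$ does so with some anchor. So the two edges can be matched to the two anchors. Hence the minimum is at most $\mathrm{OPT}+2r(B(T,\sigma^*))$.

Now let $v$ be blocked in $F$ by its $T$-neighbour $a$, and suppose that $v$ pays no surcharge. Some anchor $a'$ has $vaa'$ good, by (C) or by the choice of the anchors. The edge $vb$ in the slot of $a'$ has $va'b$ good and $vab$ bad. By Lemma 1(b), $r(v)$ is at most twice the largest cost of an edge of $T\cup F$ at $v$. These penalties total at most $4(c(T)+c(F))$, and the lemma follows. □

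### 4.3. Finding vertices of small penalty

Two rigid walks $X=(x_0,\dots,x_p)$ and $Y=(y_0,\dots,y_q)$ with $p,q\ge1$ form a *fork* if $x_0=y_0$ and there is a vertex $t$ for which $tx_0x_1$ and $tx_0y_1$ are both bad. The next lemma shows that the two walks can be traversed side by side.

**Lemma 8.** *Let $X,Y$ be a fork with $c(X)+c(Y)\le\rho$. There is a sequence of index pairs $(i,j)$, all with $c(x_i,y_j)\le\rho$, that starts at $(1,1)$ and advances by steps $(1,1)$, $(1,2)$ or $(2,1)$. At its last pair, possibly after exchanging the roles of $X$ and $Y$, one of the following holds:*

1. *$j=q$ and $y_q=x_i$;*
2. *$j\ge q-1$ and $r(y_q)\le5\rho$;*
3. *$\kappa(Y)\le5\rho$, and hence $r(y_q)\le7\rho$.*

**Proof.** At the pair $(i,j)$ we maintain a vertex $s$ such that
$$X'=(s,x_i,\dots,x_p)\quad\text{and}\quad Y'=(s,y_j,\dots,y_q)$$
form a fork of total cost at most $\rho$. Initially $s=x_0$. By (C), $sx_iy_j$ is good, so $c(x_i,y_j)\le c(x_i,s)+c(s,y_j)\le\rho$.

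Suppose that $x_i=y_j$. If either walk has ended, we have outcome 1. Otherwise we pass to $(i+1,j+1)$, with $x_i$ as the common start and $s$ in the role of $t$.

Suppose that $x_i\ne y_j$. The fork condition says that $s$ is not a middle of $sx_iy_j$. By (N) and symmetry, assume that $y_j$ is one. If $j=q$, we have outcome 2. If $\kappa(Y')\le3\rho$, then Lemma 2(a) gives outcome 3 when $j\le q-2$, and outcome 2 otherwise. So assume that $j<q$ and $\kappa(Y')>3\rho$.

Since $y_j$ is a middle and $sy_jy_{j+1}$ is bad, $x_iy_jy_{j+1}$ is good. Let $j'>j$ be the largest index such that $x_iy_hy_{h+1}$ is good for all $j\le h<j'$. For $j\le h\le j'$ we then have
$$c(x_i,y_h)\le c(x_i,s)+c(s,y_j)+\sum_{l=j}^{h-1}c(y_l,y_{l+1})\le\rho.\tag{1}$$

Lemma 2(b), applied to $Y'$ and $x_i$, gives $j'\le j+2$. Thus $sy_{j+1}$ and $sy_{j'}$ are short chords of $Y'$, and the triples $sx_iy_{j+1}$ and $sx_iy_{j'}$ are bad.

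If $i=p$, then $s,y_j,y_{j+1}$ is a fan at $x_p$ of cost at most $\rho$. This is outcome 2 for $X$.

Otherwise, consider $(x_i,x_{i+1},\dots,x_p)$ and $(x_i,y_{j'},\dots,y_q)$. The second walk is rigid by the maximality of $j'$. The two walks form a fork with $t=s$, and by (1) their total cost is at most $\rho$. We pass to $(i+1,j')$. □

**Lemma 9.** *If $u,v,w$ are distinct leaves of a tree of cost at most $\rho$, then $\min\{r(u),r(v),r(w)\}\le14\rho$.*

**Proof.** Assume that $r(u)>2\rho$. We make the tree path from $u$ to $v$ rigid by the following rule. Append its vertices to a list one at a time. After each step, while the last three vertices form a good triple, delete the second last. Treat the path from $u$ to $w$ in the same way.

The two runs agree up to the vertex where the paths branch. So the resulting rigid paths have a common initial segment and are disjoint after it. Each costs at most $\rho$. We claim that their parts from the last common vertex onwards form a fork. If the common segment has at least two vertices, take its second last vertex as $t$.

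Otherwise the common segment is just $u$. Let $x_1\ne y_1$ be the second vertices of the two paths. During a run, the second vertex of the list always has cost at most $\rho$ to $u$. It changes from $s$ to $s'$ only if $uss'$ is good. Hence $x_1$ and $y_1$ are joined by a chain of such changes.

Applying Lemma 1(b) along this chain, with $r(u)>2\rho$, shows that $ux_1y_1$ is good. If $u$ were a middle of it, we would have $r(u)\le2\rho$. So it is not, which is the fork condition.

Now apply Lemma 8 with $2\rho$. Disjointness excludes outcome 1. Outcomes 2 and 3 give $r(v)\le14\rho$ or $r(w)\le14\rho$. □

**Lemma 10.** *Let $X=(x_0,\dots,x_p)$ be a rigid path. If $i\ge1$, $j\ge i+2$ and $c(X)+c(x_i,x_j)\le\rho$, then $r(x_0)\le21\rho$.*

**Proof.** As long as $j-i\ge3$ and it is possible, either increase $i$ when $x_ix_{i+1}x_j$ is good, or decrease $j$ when $x_ix_{j-1}x_j$ is good. Throughout, $c(x_i,x_j)\le\rho$. If we reach $j-i=2$, Lemma 2(a) finishes the proof.

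Otherwise both triples are bad. Then
$$(x_i,x_{i-1},\dots,x_0)\quad\text{and}\quad(x_i,x_j,x_{j-1},\dots,x_0)$$
form a fork with $t=x_{i+1}$ and total cost at most $3\rho$. Outcomes 2 and 3 of Lemma 8 give $r(x_0)\le21\rho$.

In outcome 1, both traversals end at $x_0$. The difference between their positions on $X$ starts at $j-i+1\ge4$ and changes by at most one in each step. At some step it therefore equals 2. Then $\kappa(X)\le3\rho$, and Lemma 2(a) applies. □

A *lasso* from $x$ to $v\ne x$ is a rigid walk that follows a path from $x$ to $v$ and then goes eleven times around a cycle through $v$. The next lemma is the only place where the parts are used.

**Lemma 11.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Assume (P), and let $x$ be a vertex. Let $L$ be a set of vertices with finite positive penalties. Suppose that each $v\in L$ has a lasso $W_v$ from $x$, of cost at most $\varepsilon_0r(v)$, that avoids every $u\in L\setminus\{v\}$ with $r(u)\ge r(v)$. Then $|L|\le k^2$.*

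**Proof.** Otherwise, there are distinct $u,v\in L$ with lassos
$$W_v=(x,x_1,x_2,\dots),\qquad W_u=(x,y_1,y_2,\dots),$$
where $x_1,y_1$ lie in one part and $x_2,y_2$ lie in one part. Assume that $r(u)\le r(v)$, and put $\rho=\varepsilon_0r(v)$. Both lassos cost at most $\rho$, and $W_u$ avoids $v$. We show that $r(v)=O(\rho)$, which is a contradiction for small $\varepsilon_0$.

By (P), every triple that contains both $x_1,y_1$ or both $x_2,y_2$ is good. Hence $c(x_1,y_1)$, $c(x_1,y_2)$ and $c(x_2,y_2)$ are at most $2\rho$. If $x_1=v$, Lemma 1(b) applied to $x,y_1,x_2$ gives $r(v)\le4\rho$. So let $x_1\ne v$.

Lemma 2(a) gives $c(x,x_2)\ge r(v)-2\rho$. Hence $c(x,y_2)\ge r(v)-4\rho$, and Lemma 2(a) now gives $\kappa(W_u)\ge r(v)-6\rho$.

Let $X$ be the initial path of $W_v$ from $x_1$ to $v$, and let $Y=(x_1,y_2,y_3,\dots)$. Every short chord of $Y$ costs at least $r(v)-8\rho$. For small $\varepsilon_0$, the triples $xx_1y_2$ and $x_1y_2y_3$ are therefore bad. So $X,Y$ form a fork of cost $O(\rho)$, with $t=x$.

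Apply Lemma 8. For $X$, outcome 1 is impossible because $W_u$ avoids $v$, and outcomes 2 and 3 give $r(v)=O(\rho)$. Outcome 3 for $Y$ also gives $r(v)=O(\rho)$. In the remaining cases, the traversal reaches one of the last two positions of $Y$.

The traversal never misses two consecutive positions. So in each of the eleven rounds it visits $u$ or the successor of $u$ on the cycle. One of these two vertices, say $y$, is visited at least six times.

The position on $X$ increases at every step. Hence the first, third and fifth visits give three vertices of $X$ that are pairwise at least two positions apart and different from $v$. Each has cost $O(\rho)$ to $y$. By (C) at $y$, two of them have cost $O(\rho)$ to each other. Lemma 10, applied to the reverse of $X$, gives $r(v)=O(\rho)$. □

### 4.4. The penalty of an optimal tour

**Lemma 12.** *Let $T_0$ be the tree of Lemma 3 and let $U=B(T_0,\sigma^*)$. There is a set $U_0\subseteq U$ of at most two vertices with*
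$$r(U\setminus U_0)=O(\log n)\,\mathrm{OPT}.$$
*If (P) holds, then also $r(U\setminus U_0)=O(k^2)\,\mathrm{OPT}$.*

**Proof.** Orient $\sigma^*$, and write $v^-$ and $v^+$ for the predecessor and successor of $v$. For $v\in U$, let $a(v)$ be a $T_0$-neighbour that blocks it. By (C), $v^-vv^+$ is good.

*Step 1: the exceptional vertices.* Let $U_0=\{v\in U:r(v)>56\,\mathrm{OPT}\}$. Suppose that it contains three vertices. Skip them in tour order, starting from a vertex outside these three.

No skip increases the cost. Indeed, let $p$ be the current predecessor of the vertex $v$ being skipped. If $p=v^-$, the triple $pvv^+$ is good. Otherwise $pv^-v$ is good by the previous skip, and Lemma 1(b) shows that $pvv^+$ is good.

Attach each skipped vertex to its predecessor $p$, and delete one edge of the remaining cycle. This gives a tree of cost at most $4\,\mathrm{OPT}$ with the three vertices as leaves, contrary to Lemma 9. Hence $|U_0|\le2$.

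*Step 2: separating the other vertices.* Put $\varepsilon=\min\{1/100,\varepsilon_0/24\}$. Call $v^-$ and $a(v)$ the *terminals* of $v$, and let
$$\ell(v)=c(v^-,v)+c(v,a(v)).$$
Then $\sum_{v\in U}\ell(v)\le5\,\mathrm{OPT}$. So the vertices with $\varepsilon r(v)\le\ell(v)$ have total penalty $O(\mathrm{OPT})$. We discard them and $U_0$.

Each vertex lies in at most six of the sets $\{v^-,v,a(v)\}$. So the remaining vertices split into 16 classes, within each of which these sets are disjoint. It suffices to bound $r(Q)$ for one class $Q$.

Skipping $Q$ in $\sigma^*$ gives a cycle $\sigma'$ of cost at most OPT that contains all terminals of $Q$. For an integer $j$, let $Q_j=\{v\in Q:2^j\le r(v)<2^{j+1}\}$. We have the following property.

> (∗) A tree that avoids $Q_j$ and costs at most $\varepsilon2^j$ cannot contain terminals of three different vertices of $Q_j$.

Otherwise, attaching the three vertices as leaves gives a tree of cost at most $7\varepsilon2^j$. This contradicts Lemma 9, because $98\varepsilon<1$.

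If $|Q_j|\ge3$, apply (∗) to the arcs of $\sigma'$ spanned by three consecutive vertices $v^-$ with $v\in Q_j$. This gives $|Q_j|\varepsilon2^j\le2\,\mathrm{OPT}$. Since all remaining penalties are at most $56\,\mathrm{OPT}$, we get $r(Q_j)=O(\mathrm{OPT})$ for every $j$. The penalties below $\mathrm{OPT}/n$ total at most OPT, and the others occupy $O(\log n)$ sets $Q_j$. This proves the first bound.

For the second bound, call $v\in Q$ *looped* if its terminals are joined by a path of cost at most $\varepsilon r(v)$ that avoids every $u\in Q$ with $r(u)\ge r(v)$, including $v$ itself.

*Step 3: the vertices that are not looped have total penalty $O(\mathrm{OPT})$.* Let $P_j$ be the set of such vertices in $Q_j$. We treat each residue of $j$ modulo 6 separately, and all indices in this step have that residue. Put
$$\rho_j=\varepsilon2^j/8,\qquad N_j=\sum_{i>j}|P_i|.$$

We process the nonempty sets $P_j$ in increasing order of $j$. Before stage $j$ we have a tree $S$ that contains the terminals of all $P_i$ with $i\ge j$. Its only vertices in $Q$ come from earlier stages. Initially, $S$ is $\sigma'$ minus an edge. We construct a tree $S'$ for the next stage with
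$$c(S')\le c(S)+\sum_{v\in P_j}\ell(v)-\rho_j\left(\frac{|P_j|}{3}-8N_j\right).\tag{2}$$

Measure distances along $S$. The two terminals of a vertex of $P_j$ are more than $8\rho_j$ apart, since the vertex is not looped. Together with (∗), this shows that each terminal of $P_j$ has at most one other within distance $4\rho_j$. So we can select at least $|P_j|/3$ vertices of $P_j$ whose terminals are pairwise more than $4\rho_j$ apart.

Let $R$ be the minimal subtree of $S$ that contains the $2N_j$ terminals of later stages. If $N_j=0$, let $R$ be a single vertex. Call a selected vertex *near* if both its terminals are within distance $\rho_j$ of $R$, and *far* otherwise.

For each near vertex, keep the paths from its two terminals to $R$, and call their ends on $R$ *feet*. Delete everything else outside $R$. A far vertex has a terminal whose path to $R$ is longer than $\rho_j$, and the initial stretch of length $\rho_j$ is deleted. These stretches are disjoint from each other and from the kept paths. So we save at least $\rho_j$ for each far vertex.

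For each near vertex $v$, add the edges $v^-v$ and $va(v)$. This completes a path between its two feet. These paths are vertex-disjoint and meet $R$ only at their ends.

Cut $R$ into segments at the feet, the later terminals and the branching vertices. Viewed as edges, the segments form a tree and the new paths form a matching on its vertices. Extend this matching to a spanning tree using segments, and let $S'$ be the result. Exactly one segment is deleted for each near vertex.

A segment between two feet is longer than $2\rho_j$. There are at most $8N_j$ other segments, since $R$ has at most $4N_j$ later terminals and branching vertices. This proves (2).

Finally, $\sum_j\rho_jN_j\le\frac1{63}\sum_j\rho_j|P_j|$. Summing (2) over the stages gives
$$\left(\frac13-\frac8{63}\right)\sum_j\rho_j|P_j|\le6\,\mathrm{OPT}.$$
Hence $\sum_jr(P_j)=O(\mathrm{OPT})$.

*Step 4: under (P), the looped vertices have total penalty $O(k^2)\,\mathrm{OPT}$.* A looped vertex $v$ and its defining path form a cycle of cost at most $2\varepsilon r(v)$, in which the triple centred at $v$ is bad. Repeatedly skip other vertices whose triples are good.

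The triple at $v$ stays bad. Otherwise, Lemma 1(b) applied to the skipped neighbour, the new neighbour and the other neighbour would give $r(v)\le4\varepsilon r(v)$. We thus obtain a rigid cycle $Z_v$ through $v$, of cost at most $2\varepsilon r(v)$.

View $\sigma'$ as a circle of length $c(\sigma')$. Assign to $v$ the closed arc that starts at $v^-$ and has length $\min\{\varepsilon r(v),c(\sigma')\}$.

Let $x$ be a vertex on this arc. Shortcut the path $v,v^-,\dots,x$ to a rigid path, of cost at most $2\varepsilon r(v)$. By Lemma 1(b), its edge at $v$ forms a bad triple with one of the two edges of $Z_v$ at $v$. So its reverse extends around $Z_v$ to a lasso from $x$, of cost at most $24\varepsilon r(v)\le\varepsilon_0r(v)$. This lasso avoids all other $u\in Q$ with $r(u)\ge r(v)$.

By Lemma 11, each vertex of $\sigma'$ lies on at most $k^2$ arcs. All arcs start at vertices, so the same holds for every point of the circle. The total length of the arcs is therefore at most $k^2\,\mathrm{OPT}$. This bounds the penalties of the vertices with $\varepsilon r(v)<c(\sigma')$. The other looped vertices have arcs that cover the whole circle. So there are at most $k^2$ of them, and each has penalty at most $56\,\mathrm{OPT}$. □

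### 4.5. The algorithm

**Algorithm 1.**

**Input:** An instance $(G,c)$ satisfying (C) and (N).

**Output:** A Hamiltonian tour.

1. Compute all penalties and the tree $T_0$ of Lemma 3.
2. For each spanning tree $T$ of maximum degree at most 6 with at most eight edges outside $T_0$:
   - solve the matching problem of Lemma 7;
   - if it has a solution $F$, turn $F$ into a tour by Lemma 6.
3. Return the cheapest tour found.

**Theorem 2.** *Algorithm 1 runs in polynomial time. On every instance satisfying (C) and (N), it returns a tour of cost $O(\log n)\,\mathrm{OPT}$. If (P) also holds for some partition into $k$ parts, the cost is $O(\min\{k^2,\log n\})\,\mathrm{OPT}$.*

**Proof.** There are polynomially many trees in step 2, and each is handled in polynomial time.

Take $U$ and $U_0$ from Lemma 12. Delete from $T_0$ the at most eight edges incident with $U_0$, and reconnect the components with edges of $\sigma^*$. The resulting tree $T$ has maximum degree at most 6 and cost at most $3\,\mathrm{OPT}$. It is one of the trees examined.

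An edge of $\sigma^*$ cannot block a vertex in $\sigma^*$, because a triple with a repeated vertex is good. Hence $B(T,\sigma^*)\subseteq U\setminus U_0$, and
$$\Phi(T,\sigma^*)\le4\,\mathrm{OPT}+r(U\setminus U_0).$$
Lemmas 6, 7 and 12 now give both bounds. □

Theorem 1, Observation 1 and Theorem 2 together give the dichotomy.

**Theorem 3.** *Let $\mathcal B$ be a pattern on $k$ parts. If it contains a claw or a net, then TSP($\mathcal B$) is NP-hard to approximate within $2^n$. Otherwise, TSP($\mathcal B$) has a deterministic polynomial-time $O(\min\{k^2,\log n\})$-approximation algorithm.*

We end with the drilling problem of Section 1.1, for which the factor does not depend on the number of sizes.

**Corollary 1.** *Let $d$ be a metric on $V$, let $h:V\to\mathbb Q$, and let $\Delta\ge0$. Call an edge $uv$ allowed if $|h(u)-h(v)|\le\Delta$. If a tour of allowed edges exists, then one whose $d$-cost is within an absolute constant of the minimum can be found in polynomial time.*

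**Proof.** Put $c=d$ on allowed edges and $c=d+M$ on the others. Here $M=Kn\max d+1$, for a sufficiently large absolute constant $K$. The bad triples are exactly the induced three-vertex paths of the graph of allowed edges.

A four-vertex graph with at least three such paths is a claw or a 4-cycle. Neither is an induced subgraph of a unit interval graph, so (C) holds.

For (N), let $h(x)\le h(y)\le h(z)$. There are three cases.

- Suppose $xz$ is allowed. If $h(t)\ge h(y)$ and $txy$ is bad, then $ty$ is allowed, and so all edges of $tyz$ are allowed. The case $h(t)\le h(y)$ is symmetric. Thus $y$ is a middle.
- Suppose $yz$ is not allowed. If $txz$ is bad, then $h(y)<h(t)\le h(x)+\Delta$, and so all edges of $txy$ are allowed. Thus $x$ is a middle. The case where $xy$ is not allowed is symmetric.
- Otherwise $xyz$ is bad, and by (C) each of its vertices is a middle.

No rigid cycle consists of allowed edges, since the two neighbours of a vertex with the largest value of $h$ are joined by an allowed edge. The cycle $Z_v$ in Step 4 of Lemma 12 is constructed without (P). It costs at most $112\varepsilon\,\mathrm{OPT}<M$, so it would consist of allowed edges. Hence no vertex is looped, and Steps 1–3 give $r(U\setminus U_0)=O(\mathrm{OPT})$.

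Algorithm 1 therefore returns a tour of cost $O(\mathrm{OPT})$. For large $K$ this is less than $M$, so all its edges are allowed. □

## 5. Conclusion

We have shown that, when the triangle inequality is specified on triples of parts, claws and nets are the only obstacles to a constant factor approximation for the TSP.

We do not know whether the factor has to grow with $k$. In our proof, the dependence on $k$ comes only from the looped vertices of Lemma 12. It also remains open to classify finer patterns, which may keep one or two of the three inequalities of a triple, or impose inequalities on longer paths as the `Biased-TSP` does.

## References

[1] T. Andreae, H.-J. Bandelt, Performance guarantees for approximation algorithms depending on parametrized triangle inequalities, SIAM J. Discrete Math. 8 (1995) 1–16.

[2] E. Bampis, B. Escoffier, M. Xefteris, Improved FPT approximation for non-metric TSP, arXiv:2407.08392, 2024.

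[3] M.A. Bender, C. Chekuri, Performance guarantees for the TSP with a parameterized triangle inequality, Inform. Process. Lett. 73 (2000) 17–21.

[4] N. Christofides, Worst-case analysis of a new heuristic for the travelling salesman problem, Technical Report 388, Carnegie-Mellon University, 1976.

[5] D. Duffus, R.J. Gould, M.S. Jacobson, Forbidden subgraphs and the Hamiltonian theme, in: The Theory and Applications of Graphs, Wiley, 1981, pp. 297–316.

[6] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, J. Res. Nat. Bur. Standards 69B (1965) 125–130.

[7] M.R. Garey, D.S. Johnson, R.E. Tarjan, The planar Hamiltonian circuit problem is NP-complete, SIAM J. Comput. 5 (1976) 704–714.

[8] P.C. Gilmore, R.E. Gomory, Sequencing a one state-variable machine: a solvable case of the traveling salesman problem, Oper. Res. 12 (1964) 655–679.

[9] U. Mohan, S. Ramani, S. Mishra, Constant factor approximation algorithm for TSP satisfying a biased triangle inequality, Theoret. Comput. Sci. 657 (2017) 111–126.

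[10] T. Mömke, An improved approximation algorithm for the traveling salesman problem with relaxed triangle inequality, arXiv:1412.6755, 2014.

[11] D.J. Oberly, D.P. Sumner, Every connected, locally connected nontrivial graph with no induced claw is Hamiltonian, J. Graph Theory 3 (1979) 351–356.

[12] S. Sahni, T. Gonzalez, P-complete approximation problems, J. ACM 23 (1976) 555–565.

[13] W.T. Tutte, A short proof of the factor theorem for finite graphs, Canad. J. Math. 6 (1954) 347–352.

[14] J. Zhao, T.Q. Duong, E.-K. Hong, H. Shin, Polynomial $(2\alpha+\varepsilon)$- and quadratic 4-approximation algorithms for the biased traveling salesman problem in bipartitioned networks, arXiv:2611.06410, 2026.

[15] J. Zhao, J.W. Setiawan, U. Khalid, C. Zhang, E.-K. Hong, H. Shin, Constant-factor approximations for the biased traveling salesman problem and its path variant, arXiv:2611.07348, 2026.

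[16] J. Zhao, Z. Sheng, M. Xiao, Parameterized approximation algorithms for TSP on non-metric graphs, arXiv:2503.03642, 2025.

[17] J. Zhou, P. Li, J. Guo, Parameterized approximation algorithms for TSP, in: Proceedings of ISAAC, 2022.
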